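\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Global Analysis of Gaussian Signaling\\ in Two-User MIMO Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transmission schemes for the Gaussian interference channel commonly use Gaussian inputs that are proper (circularly symmetric) and independent over time. For two users who treat interference as noise and have single-antenna transmitters, such inputs are known to be optimal among all Gaussian inputs once time-sharing with power control is allowed. We settle the question for all antenna numbers. The optimality persists whenever both direct channel matrices have rank one. It fails on an open set of channels as soon as one user has two antennas at both ends. There, an improper input beats even the Han--Kobayashi scheme with proper Gaussian inputs of any block length. We also show that, with four antennas per terminal, no bounded block length suffices for Gaussian Han--Kobayashi coding. Hence the invariance theorem of Nair and Ng does not extend to multiple antennas. Our approach comes from the analysis of maximal coding rate reduction, where a regularized difference of log-determinants is maximized by a whole family of orthogonal decompositions. We design channels that select from this family a decomposition that exists only at certain block lengths.
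\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The two-user Gaussian interference channel is the basic model of two wireless links that share a band. Its standard schemes are \emph{treating interference as noise} (TIN) and the rate-splitting scheme of Han and Kobayashi (HK) \cite{hk,cmge}. Both are normally evaluated with Gaussian inputs, which makes the rates differences of log-determinants. Two further restrictions are customary. The inputs are taken to be \emph{proper}, meaning circularly symmetric, and to be independent from one channel use to the next.

Neither restriction is obviously harmless, because the rates are not concave in the input covariances. Indeed, many works report gains from improper inputs, for single-antenna and multi-antenna (MIMO) terminals \cite{ho,zeng,lagen}. Hellings and Utschick \cite{hu} showed that for two single-antenna users these TIN gains disappear under \emph{coded time-sharing}, in which both rates and powers are averaged over several strategies. Hellings, Askerbeyli, and Utschick \cite{hau} extended this to multi-antenna receivers. For the second restriction, Nair and Ng \cite{nn} proved that temporal correlation does not enlarge the Gaussian HK region of the scalar channel.

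These theorems reduce an optimization over covariances of unbounded size to one of fixed size. They all assume single-antenna transmitters. As far as we know, it has been open whether the reduction is valid for two users with multi-antenna transmitters.

\subsection{Our Contributions}

\paragraph{Characterizing the antenna configurations.}
We determine exactly when proper, temporally independent inputs attain the whole Gaussian TIN region. This holds for every channel of a given size if and only if each user has a single antenna at one or both ends of its link. The positive part covers the MISO channel, which has single-antenna receivers, and more generally all channels with direct links of rank one. The negative part comes from an explicit channel with one $2\times2$ link and one scalar link. It applies to HK coding as well.

\paragraph{Studying the block length.}
For every odd $n\ge3$, we construct a channel with four antennas per terminal on which TIN with Gaussian blocks of length $n$ beats Gaussian HK coding with all shorter blocks. Thus no block length depending only on the antenna numbers is sufficient.

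\subsection{Related Work}

\paragraph{Gaussian signaling in interference channels.}
The closest results are \cite{nn,hu,hau}; see also \cite{beigi}. Like those of \cite{nn,hu}, our positive result rests on placing the spectra of the two users in opposite orders. For three or more users, improper signaling is known to help through interference alignment \cite{cjw}, which needs at least two interferers at a receiver. The low-power expansion that we use is that of Verd\'u \cite{verdu}, applied to interference channels in \cite{shen}. Recent preprints refute the optimality of Gaussian HK coding \cite{counter} and prove uncomputability of Gaussian network capacity \cite{uncomp}. They concern capacity, where all codes compete. Our question is how Gaussian inputs compare with one another.

\paragraph{Rate reduction and orthogonal decompositions.}
Wang et al.\ \cite{wang} analyzed the maximal coding rate reduction (MCR$^2$) objective of \cite{yu}. They replace its norm constraints by a penalty, bound it by a sum of scalar functions, and identify the equality cases. For balanced classes with enough samples, the global maximizers split the feature space into orthogonal subspaces with flat spectra, and the objective does not depend on the splitting. We follow this method, and the degeneracy is the basis of our block length construction. That construction also uses four projections that sum to a scalar, which are classical \cite{krs}. Such sums are used to force large dimensions for quantum correlations in \cite{dpp,mps}.

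\paragraph{Notation.}
Complex spaces are regarded as real Euclidean spaces with $\langle x,y\rangle=\re(x^*y)$. Operators are real-linear unless stated otherwise, and $\tr$ is the real trace. We write $A^*$ for the adjoint, which is the conjugate transpose for a complex matrix, and $\|A\|$ for the operator norm. The decreasing and increasing rearrangements of a vector $a$ are $a^\downarrow$ and $a^\uparrow$. Given a user $k\in\{1,2\}$, the other user is always denoted by $l$.

\section{Problem Setup}

We recall the two schemes in Section~\ref{sec:overview} and introduce the objective that we analyze in Section~\ref{sec:reg}.

\subsection{An Overview of Gaussian Signaling}\label{sec:overview}

Transmitter $k$ has $t_k$ antennas and receiver $k$ has $r_k$ antennas. The channel is
\[
Y_k=H_{kk}X_k+H_{kl}X_l+N_k,\qquad k=1,2,
\]
with constant complex matrices $H_{kk}\in\C^{r_k\times t_k}$ and $H_{kl}\in\C^{r_k\times t_l}$. All real coordinates of the noise are independent standard Gaussians.

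Over a block of $n$ channel uses, each antenna carries a signal in $\E=\C^n$, a space of real dimension $m=2n$. Thus $X_k\in\E^{t_k}$, and a matrix $H$ acts as $H\otimes I_n$, which we still write as $H$. Independent centered Gaussian inputs are described by a pair $Q=(Q_1,Q_2)$ of positive semidefinite covariance operators. The pair is \emph{proper} if both operators are complex-linear. Let $\cG_n$ be the class of all pairs of block length at most $n$, and let $\cP_n$ be the class of proper ones. We allow $n=\infty$, meaning any finite length. Throughout, $\cS$ denotes one of these classes. The customary class is $\cP_1$.

\paragraph{Treating interference as noise.}
Put $\tau=\tr/m$. The power of user $k$ is $\tau(Q_k)$, and its rate in nats per channel use is
\[
R_k(Q)=\tau\log\big(I+H_{kk}Q_kH_{kk}^*+H_{kl}Q_lH_{kl}^*\big)-\tau\log\big(I+H_{kl}Q_lH_{kl}^*\big).
\]
On $\cP_1$, these are the usual complex trace and log-determinant expressions. Fix a power budget $p=(p_1,p_2)$ with $p_k>0$. Coded time-sharing takes a finite convex combination of pairs in $\cS$ whose average powers are at most $p$. The region $\cT(\cS;p)$ is the closure of the set of nonnegative rate pairs dominated by the resulting average rates.

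\paragraph{Han--Kobayashi coding.}
Here $X_k$ is the sum of a common part $U_k$ with covariance $W_k$ and an independent private part with covariance $Q_k$. Both are Gaussian, $Q,W\in\cS$ have the same block length, and the power is $\tau(Q_k+W_k)$. Let $\cH(\cS;p)$ be the HK region \cite{cmge} evaluated with these inputs and coded time-sharing, per channel use. We need only two facts about it. It contains $\cT(\cS;p)$, by taking $W=0$. Moreover, one of its defining inequalities bounds the sum rate by the time-sharing average of
\begin{equation}\label{eq:hk}
\frac1n\big[I(X_1,U_2;Y_1\mid U_1)+I(X_2,U_1;Y_2\mid U_2)\big].
\end{equation}

\begin{definition}
A pair $Q^\circ$ \emph{outperforms} the class $\cS$ if $R_1(Q^\circ)+R_2(Q^\circ)$ is strictly larger than the maximum sum rate in $\cH(\cS;p)$, where $p_k=\tau(Q_k^\circ)$.
\end{definition}

In this comparison, $Q^\circ$ uses neither rate splitting nor time-sharing, while the inputs in $\cS$ may use both.

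\subsection{The Regularized Rate Problem}\label{sec:reg}

For weights $w_k\ge0$ and penalties $\lambda_k>0$, consider
\begin{equation}\label{eq:F}
\sup_{Q\in\cS}\ F(Q):=\sum_{k=1}^2\big(w_kR_k(Q)-\lambda_k\tau(Q_k)\big).
\end{equation}
We write $F_1$ for the case $w_k=\lambda_k=1$.

\paragraph{Relation to rate reduction.}
Take all four channel matrices to be the identity, $w_k=1/4$, and $\lambda_k=\lambda/2$. With $Q_k=Z_kZ_k^*$ and $Z=[Z_1,Z_2]$, we obtain
\[
mF=\frac12\log\det(I+ZZ^*)-\sum_{k=1}^2\frac14\log\det(I+Z_kZ_k^*)-\frac\lambda2\|Z\|_F^2 .
\]
Up to the constants inside the determinants, this is the objective of \cite{wang} for two balanced classes. The users play the role of the classes. Time division is one orthogonal decomposition of the signal space, but there are many others, and a perturbation of the channel may favor one of them.

\paragraph{Difficulties of the multi-antenna case.}
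With one transmit antenna, the eigenvalues of $Q_k$ can be reassigned to time slots. With several antennas, an eigenvector of $Q_k$ need not be the product of a beam and a waveform. It is then unclear which beam to use in each slot.

\section{Main Results}

\subsection{Characterization of the Antenna Configurations}

\begin{theorem}[\bf Antenna dichotomy]\label{thm:1}
Fix the antenna numbers $t_1,t_2,r_1,r_2\ge1$.

\noindent(i) ({\bf Rank-one direct links}) If $H_{11}$ and $H_{22}$ have rank at most one, then
\begin{equation}\label{eq:inv}
\cT(\cG_\infty;p)=\cT(\cP_1;p)
\end{equation}
for all cross matrices $H_{12},H_{21}$ and all power budgets $p$.

\noindent(ii) ({\bf Failure for a $2\times2$ link}) If $\min\{t_k,r_k\}\ge2$ for some $k$, then some pair in $\cG_1$ outperforms $\cP_\infty$ on a nonempty open set of channels.

Consequently, \eqref{eq:inv} holds for all channels of the given size and all $p$ if and only if
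\[
\min\{t_1,r_1\}=\min\{t_2,r_2\}=1 .
\]
\end{theorem}

The proof is prepared in Section~\ref{sec:proofs} and completed in Appendix~\ref{app:main}.

\paragraph{Differences from existing results.}
The optimality of proper signals in \cite{hu,hau} falls under the case $t_1=t_2=1$ of (i). Part (i) adds the MISO channel, the channel with one MISO and one SIMO link, and rank-one direct links between arbitrary arrays. Part (ii) exhibits a gain from improper signaling that proper Gaussian inputs cannot recover by any combination of power control, temporal correlation, and HK rate splitting.

\subsection{Analysis of the Block Length}

Theorem~\ref{thm:1} leaves the possibility that short blocks suffice once improper inputs are admitted. The next theorem excludes it.

\begin{theorem}[\bf No bounded block length]\label{thm:2}
Let $t_1=t_2=r_1=r_2=4$. For every odd $n\ge3$, there is a channel with real matrices on which some pair in $\cP_n$ outperforms $\cG_{n-1}$. The same pair does so on all sufficiently close channels.
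\end{theorem}

\paragraph{Comparison with the scalar channel.}
A complex channel with real matrices consists of two uses of a real channel. Hence no bounded block length suffices for the real four-antenna channel either. For the real scalar channel, length one always suffices \cite{nn}.

The gains in both theorems are obtained at low power and are of second order in the power. We make no claim that they are large.

\section{Proofs of Main Results}\label{sec:proofs}

This section states the intermediate results, which are proved in Appendices~\ref{app:pre}--\ref{app:low}. The first reduces both theorems to Problem \eqref{eq:F}.

\begin{lemma}\label{lem:reg}
(i) If $\sup_{\cG_\infty}F=\sup_{\cP_1}F$ for all $w_k\ge0$ and $\lambda_k>0$, then \eqref{eq:inv} holds for all $p$.

\noindent(ii) If $\|H_{12}\|,\|H_{21}\|\le1$ and
\begin{equation}\label{eq:strict}
F_1(Q^\circ)>\sup_{\cS}F_1,
\end{equation}
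then $Q^\circ$ outperforms $\cS$.

\noindent(iii) For fixed $Q^\circ$ and $\cS$, the channels satisfying \eqref{eq:strict} form an open set.
\end{lemma}

\subsection{Analysis of Rank-One Direct Links}\label{sec:rank1}

We will bound $F$ by an average of its values on $\cP_1$. The main task is to handle one cross link. Fix $H=(h_{ij})\in\C^{r\times t}$ and $\lambda>0$. For $a,b\ge0$, define
\begin{equation}\label{eq:psi}
\psi(a,b)=\min\big\{\lambda\|x\|^2+\|y\|^2+|y^*Hx|^2:\ x\in\C^t,\ y\in\C^r,\ x_1=\sqrt a,\ y_1=\sqrt b\big\}.
\end{equation}
Here $x$ is the beam of the interfering transmitter and $y$ is the filter of the other receiver. The three terms are the costs of power, noise, and interference.

\begin{lemma}\label{lem:psi}
(i) The function $\psi$ is continuous on $[0,\infty)^2$. On $(0,\infty)^2$, it is concave in each variable separately and supermodular, that is,
\[
\psi(a,b)+\psi(a',b')\ge\psi(a,b')+\psi(a',b)\qquad\text{for }a\le a',\ b\le b' .
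\]
(ii) If $h_{11}\ne0$, there is a continuous function $\ell:(0,\infty)^2\to\C\setminus\{0\}$ with the following property. Let $x\in\E^t$ and $y\in\E^r$ have first blocks $u$ and $v$, with $\|u\|^2=a>0$ and $\|v\|^2=b>0$. If $v$ is a real multiple of $\ell(a,b)u$, then
\[
\lambda\|x\|^2+\|y\|^2+\langle y,Hx\rangle^2\ge\psi(a,b).
\]
\end{lemma}

To apply (ii), we must decompose two covariances into vectors that are parallel up to a prescribed phase. For a constant phase, this is simultaneous diagonalization by congruence. Here the phase depends on the lengths of the vectors being sought, and we use a topological argument.

\begin{lemma}\label{lem:twist}
Let $A,B$ be positive definite operators on $\E$, and let $\ell:(0,\infty)^2\to\C\setminus\{0\}$ be continuous. There are real orthonormal bases $(e_i)_{i=1}^m$ and $(f_i)_{i=1}^m$ of $\E$ such that $u_i=A^{1/2}e_i$ and $v_i=B^{1/2}f_i$ satisfy
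\[
v_i\in\R\,\ell(\|u_i\|^2,\|v_i\|^2)\,u_i\qquad\text{for all }i.
\]
\end{lemma}

For a positive definite block operator $C$, let $\mathrm{Sch}(C)$ denote its Schur complement onto the first block. Equivalently, $\mathrm{Sch}(C)^{-1}$ is the first diagonal block of $C^{-1}$.

\begin{prop}\label{prop:cross}
Let $Q\succeq0$ act on $\E^t$, let $A$ be its first diagonal block, and put $S=\mathrm{Sch}(I+HQH^*)$. Let $B\succeq0$ act on $\E$. If $a,b\in\R^m$ are the spectra of $A,B$, then
\[
\lambda\tr Q+\tr(BS)\ge\sum_{i=1}^m\psi(a_i^\downarrow,b_i^\uparrow).
\]
\end{prop}

\subsection{Analysis of Maximizers at Low Power}\label{sec:low}

For the negative results, let $t_k=r_k$. Fix the cross matrices and Hermitian matrices $M_1,M_2$ with $\|M_k\|\le2$. For small $\rho>0$, take
\begin{equation}\label{eq:direct}
H_{kk}=(I+\rho M_k)^{1/2}.
\end{equation}
The leading term of $F_1(\rho Q)$ is then $\rho^2\Phi(Q)/2$, where
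\begin{equation}\label{eq:Phi}
\Phi(Q)=\sum_{k=1}^2\Big(2\tau(M_kQ_k)-\tau(Q_k^2)-2\tau\big(Q_kH_{kl}Q_lH_{kl}^*\big)\Big).
\end{equation}

\begin{lemma}\label{lem:low}
Suppose that $\Phi(Q^\circ)>\sup\{\Phi(Q):Q\in\cS,\ \|Q_1\|,\|Q_2\|\le2\}$. Then $F_1(\rho Q^\circ)>\sup_{\cS}F_1$ for all sufficiently small $\rho>0$.
\end{lemma}

The following channel separates improper inputs from proper ones.

\begin{prop}\label{prop:example}
Let $t_1=r_1=2$, $t_2=r_2=1$, and
\[
M_1=\diag(1,0),\qquad M_2=1,\qquad
H_{12}=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix},\qquad
H_{21}=\frac{\ii}{\sqrt2}\begin{bmatrix}1&-1\end{bmatrix}.
\]
Then $\Phi\le1$ on $\cP_\infty$, whereas $\Phi(Q^\circ)=37/36$ for some $Q^\circ\in\cG_1$.
\end{prop}

For Theorem~\ref{thm:2}, let $K$ be a real $4\times4$ matrix with $\|K\|\le1/7$, and let $L$ be real symmetric. Set
\begin{equation}\label{eq:family}
H_{12}=\tfrac{\sqrt3}{2}(I+K),\qquad H_{21}=\tfrac{\sqrt3}{2}(I-K)^*,\qquad M_1=I,\qquad M_2=I+\delta L .
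\end{equation}
Both cross matrices have norm less than one. Write $\Phi_\delta$ for the resulting function \eqref{eq:Phi}, so that $\Phi_\delta(Q)=\Phi_0(Q)+2\delta\tau(LQ_2)$.

\begin{prop}\label{prop:max}
At every block length, $\Phi_0\le4$. Equality holds if and only if $Q=(I-P,P)$, where $P$ is the orthogonal projection onto a $K$-invariant real subspace of $\E^4$.
\end{prop}

For $K=0$, this is the analogue of the characterization of global maximizers in \cite[Theorem 1]{wang}: every orthogonal decomposition is optimal. The matrix $K$ restricts the decompositions, and $L$ selects among those that remain. Let $n\ge3$ be odd, let $J$ be the $4\times4$ all-ones matrix, and choose
\begin{equation}\label{eq:choice}
\alpha=2-\frac1n,\qquad G=(I+J)^{1/2},\qquad K=\kappa\,G\diag(1,2,3,4)G^{-1},\qquad L=\frac J5-\frac{I}{(1+\alpha)^2},
\end{equation}
where $\kappa>0$ is small enough that $\|K\|\le1/7$. Define
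\[
h(x)=\frac{x}{1+x}-\frac{x}{(1+\alpha)^2}.
\]
This function is strictly concave on $[0,\infty)$, with its maximum at $\alpha$.

\begin{prop}\label{prop:select}
With the choice \eqref{eq:choice}, every $Q\in\cG_{n-1}$ with $\Phi_0(Q)=4$ satisfies $\tau(LQ_2)<h(\alpha)$. Some $Q^\circ\in\cP_n$ satisfies $\Phi_0(Q^\circ)=4$ and $\tau(LQ_2^\circ)=h(\alpha)$.
\end{prop}

\section{Conclusion}

We have determined the antenna configurations for which proper, temporally independent inputs attain the Gaussian TIN region of every two-user interference channel. We have also shown that four antennas are enough to make arbitrarily long Gaussian blocks useful, with or without rate splitting. Two questions remain. We do not know whether Theorem~\ref{thm:1}(i) extends to the HK region. Also, the channel in Theorem~\ref{thm:2} depends on $n$, and we have not found a single channel for which every finite block length is suboptimal.

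\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Preliminaries}\label{app:pre}

We first bound the maximizers of $F_1$, uniformly in the block length.

\begin{lemma}\label{lem:bound}
The supremum of $F_1$ over $\cS$ is unchanged if we impose $\|Q_k\|\le\max\{0,1-\|H_{kk}\|^{-2}\}$ for $k=1,2$. The bound is read as zero when $H_{kk}=0$.
\end{lemma}

\begin{proof}
Fix a block length. The rates grow logarithmically and the penalty linearly, so $F_1$ has a maximizer $Q$ among the pairs in $\cS$ of that length. Suppose that $q=\|Q_k\|>0$, and let $\Pi$ project onto the top eigenspace of $Q_k$. If $Q_k$ is complex-linear, so is $\Pi$. Thus replacing $Q_k$ by $Q_k-s\Pi$ keeps the pair in $\cS$ for small $s>0$. This does not decrease $R_l$, which is nonincreasing in the interference covariance. Differentiating the remaining terms at $s=0$ gives
\[
\tau(\Pi)\le\tau\big(\Pi H_{kk}^*C^{-1}H_{kk}\big),\qquad C=I+H_{kk}Q_kH_{kk}^*+H_{kl}Q_lH_{kl}^* .
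\]
In particular, $H_{kk}\ne0$. Put $D=\|H_{kk}\|^{-2}I+Q_k$. Then $H_{kk}DH_{kk}^*\preceq C$, which is equivalent to $H_{kk}^*C^{-1}H_{kk}\preceq D^{-1}$. Hence $1\le(\|H_{kk}\|^{-2}+q)^{-1}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
(i) Let $\mathcal C\subset\R^4$ be the closed convex hull of the points $(R,p')$ for which some $Q\in\cP_1$ has $R_k\le R_k(Q)$ and $p'_k\ge\tau(Q_k)$ for both $k$. Suppose that the rates and powers of a pair in $\cG_\infty$ lie outside $\mathcal C$. Then some functional $w\cdot R-\lambda\cdot p'$ is strictly larger there than its supremum over $\mathcal C$. Finiteness of the supremum forces $w,\l ambda\ge0$. Since $p'\ge0$ on $\mathcal C$, the strict inequality survives a small increase of both $\lambda_k$. This contradicts the hypothesis.

Therefore, every time-sharing of pairs in $\cG_\infty$ within the budget $p$ has its rates approximately dominated by time-sharings of pairs in $\cP_1$ with powers at most $p+o(1)$. Silence during an $o(1)$ fraction of the time restores the budget.

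(ii) By the chain rule and independence of the inputs,
\begin{align*}
\frac1nI(X_k,U_l;Y_k\mid U_k)&=R_k(Q)+\frac1nI(U_l;Y_k\mid U_k)\\
&\le R_k(Q)+\tau\log(I+H_{kl}W_lH_{kl}^*)\le R_k(Q)+\tau(W_l).
\end{align*}
Thus \eqref{eq:hk} is at most $F_1(Q)+\sum_k\tau(Q_k+W_k)$. Averaging shows that every sum rate in $\cH(\cS;p)$ is at most $\sup_{\cS}F_1+p_1+p_2$. The sum rate of $Q^\circ$ is $F_1(Q^\circ)+p_1+p_2$.

(iii) By Lemma~\ref{lem:bound}, we may restrict the supremum to $\|Q_k\|\le1$. For $X,X'\succeq0$ on $\E^r$, Weyl's eigenvalue perturbation bound gives
\[
|\tau\log(I+X)-\tau\log(I+X')|\le r\|X-X'\| .
\]
Hence $F_1(Q)$ is continuous in the channel, uniformly over these pairs and all block lengths. Both sides of \eqref{eq:strict} are therefore continuous.
\end{proof}

\section{Proofs in Section~\ref{sec:rank1}}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
\emph{Construct a multiplier.} We use the standard rank reduction for complex quadratic programs; compare \cite{beck}. Let $\xi=(\xi_0,x_2,\dots,x_t,y_2,\dots,y_r)$, and set $x_1=\sqrt a\,\xi_0$ and $y_1=\sqrt b\,\xi_0$. The quantities $c=\lambda\|x\|^2+\|y\|^2$ and $z=y^*Hx$ are linear functions of $\Xi=\xi\xi^*$. Consider the convex relaxation
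\[
\min\big\{c(\Xi)+|z(\Xi)|^2:\ \Xi\text{ Hermitian},\ \Xi\succeq0,\ \Xi_{00}=1\big\}.
\]
Its objective is coercive, uniformly in $(a,b)$, so its minimizers form a nonempty compact convex set. By strict convexity of $|z|^2$, they all have the same value of $z$. Call it $\ell=\ell(a,b)$.

The minimizers form a face of $\{\Xi\succeq0:\Xi_{00}=1,\ z(\Xi)=\ell\}$, a set with three real linear constraints. An extreme point of this face has rank one. Indeed, at rank at least two, the Hermitian matrices supported on the range of $\Xi$ form a real space of dimension at least four. One of them gives a nonzero two-sided feasible perturbation. Thus some minimizer is $\xi\xi^*$, and we may take $\xi_0=1$. The relaxation therefore has value $\psi(a,b)$. Uniform coercivity and the uniqueness of $\ell$ show that $\psi$ and $\ell$ are continuous.

For $\zeta\in\C$, define
\[
q_\zeta(x,y)=\lambda\|x\|^2+\|y\|^2+2\re(\bar\zeta\,y^*Hx).
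\]
The first-order optimality condition of the relaxation gives
\begin{equation}\label{eq:dual}
q_\ell(x,y)-|\ell|^2\ge\psi(a,b)\qquad\text{whenever }x_1=\sqrt a,\ y_1=\sqrt b .
\end{equation}

\emph{Prove (i).} For $a,b>0$, rescaling \eqref{eq:psi} gives
\[
\psi(a,b)=\min_{x_1=y_1=1}\big(\lambda a\|x\|^2+b\|y\|^2+ab|y^*Hx|^2\big).
\]
Hence $\psi$ is concave in each variable. Let $\chi_\zeta(a,b)\in[-\infty,\infty)$ be the infimum of $q_\zeta$ over the feasible set of \eqref{eq:psi}. Then $\chi_\zeta(sa,sb)=s\chi_\zeta(a,b)$ for $s>0$. Combining $|z|^2\ge2\re(\bar\zeta z)-|\zeta|^2$ with \eqref{eq:dual} yields
\[
\psi(sa,sb)=\max_{\zeta\in\C}\big(s\chi_\zeta(a,b)-|\zeta|^2\big).
\]
Thus $\psi$ is convex along rays from the origin. A smooth function with these properties satisfies
\[
\psi_{aa}\le0,\qquad\psi_{bb}\le0,\qquad a^2\psi_{aa}+2ab\psi_{ab}+b^2\psi_{bb}\ge0,
\]
and hence $\psi_{ab}\ge0$. In general, average $\psi(sa,s'b)$ against a smooth probability density in $(s,s')$ supported near $(1,1)$. The average is smooth, separately concave, and convex along rays, so it is supermodular. Shrinking the support proves (i).

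\emph{Prove (ii).} Let $h_{11}\ne0$ and $a,b>0$. If $\ell=0$, then \eqref{eq:dual} gives $\psi(a,b)\le\lambda a+b$. A minimizer of \eqref{eq:psi} would then vanish outside its first coordinates, and its value would be $\lambda a+b+|h_{11}|^2ab$. This is a contradiction, so $\ell\ne0$.

By \eqref{eq:dual}, the quadratic form $q_\ell$ is bounded below on an affine space. It is therefore nonnegative on the parallel linear space $\{x_1=y_1=0\}$. Now let $x\in\E^t$ and $y\in\E^r$ be as in the statement. Put $e=u/\sqrt a$ and $\omega=\ell/|\ell|$. Replacing $y$ by $-y$ if necessary, we have $v=\sqrt b\,\omega e$. The first blocks of $x$ and $y'=\bar\omega y$ are then $\sqrt a\,e$ and $\sqrt b\,e$.

Expand $x$ and $y'$ in a complex orthonormal basis of $\E$ that starts with $e$. Apply \eqref{eq:dual} to the first pair of coefficient vectors and nonnegativity of $q_\ell$ to the others. Summing gives
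\[
\psi(a,b)\le\lambda\|x\|^2+\|y\|^2+2|\ell|\langle y,Hx\rangle-|\ell|^2
\le\lambda\|x\|^2+\|y\|^2+\langle y,Hx\rangle^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twist}]
We use the invariance of intersection numbers modulo two \cite[Chapter 5]{hirsch} in the following form. Consider a real vector bundle over a closed manifold, with rank equal to the dimension of the base. If one smooth section has exactly one zero and is transverse there, then every continuous section has a zero.

Pairs of real orthonormal bases of $\E$ form the closed manifold $\mathcal M=O(m)\times O(m)$, of dimension $m(m-1)$. Let $\Gamma$ be the finite group generated by sign changes of the individual $e_i$ and $f_j$, and by simultaneous permutations of the two bases. It acts freely on $\mathcal M$. Define
\[
\sigma_{ij}=\big\langle f_j,\ B^{-1/2}\big(\ell(\|u_i\|^2,\|v_i\|^2)\,u_i\big)\big\rangle,\qquad i\ne j .
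\]
Changing the sign of $e_i$ or of $f_j$ changes the sign of $\sigma_{ij}$, and permutations act on both indices. So $\sigma:\mathcal M\to\R^{m(m-1)}$ is equivariant for a linear action of $\Gamma$. It defines a continuous section of a bundle of rank $m(m-1)$ over $\mathcal M/\Gamma$.

Identify $\E$ with $\R^m$ and let $D=\diag(1,\dots,m)$. Then $\sigma^0_{ij}=\langle f_j,De_i\rangle$ defines a smooth section of the same bundle. Up to signs, its zeros are the singular value decompositions of $D$. These form one $\Gamma$-orbit, because the singular values are distinct and positive. At the standard bases, its derivative along skew-symmetric matrices $(X,Y)$ has coordinates
\[
\dot\sigma^0_{ij}=jX_{ji}-iY_{ji},\qquad \dot\sigma^0_{ji}=-iX_{ji}+jY_{ji}\qquad(i<j).
\]
Each of these $2\times2$ blocks has determinant $j^2-i^2\ne0$. The zero is therefore transverse, and $\sigma$ has a zero as well. There, the nonzero vector $B^{-1/2}(\ell(\|u_i\|^2,\|v_i\|^2)u_i)$ is a real multiple of $f_i$ for every $i$. Applying $B^{1/2}$ proves the claim.
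\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
If $h_{11}=0$, then $\psi(a,b)=\lambda a+b$, and the claim follows from $\tr Q\ge\tr A$ and $S\succeq I$. Suppose that $h_{11}\ne0$. By continuity, we may assume $Q\succ0$ and $B\succ0$.

Let $\iota$ denote inclusion of the first block, and set
\[
C=I+HQH^*,\qquad V=Q\iota A^{-1},\qquad U=C^{-1}\iota S .
\]
The first blocks of $U$ and $V$ are the identity. Moreover, $Q\succeq VAV^*$ and $S=U^*CU$. Take $\ell$ from Lemma~\ref{lem:psi} and $u_i,v_i$ from Lemma~\ref{lem:twist}. Then
\begin{align*}
\lambda\tr Q+\tr(BS)
&\ge\lambda\sum_i\|Vu_i\|^2+\sum_j\|Uv_j\|^2+\sum_{i,j}\langle Uv_j,HVu_i\rangle^2\\
&\ge\sum_i\psi(\|u_i\|^2,\|v_i\|^2).
\end{align*}
In the last step, we drop the terms with $i\ne j$ and apply Lemma~\ref{lem:psi}(ii).

For positive vectors $a',b'\in\R^m$, let $\Psi(a',b')=\min_\pi\sum_i\psi(a'_i,b'_{\pi(i)})$, with the minimum over permutations. This function is concave and permutation invariant in each vector argument. The vector $(\|u_i\|^2)_i$ is the diagonal of $A$ in the basis $(e_i)$. By Schur's theorem, it is a convex combination of permutations of $a$. The same holds for $(\|v_i\|^2)_i$ and $b$. Hence the last sum is at least $\Psi(a,b)$. By supermodularity, exchanging a similarly ordered pair never increases the sum in the definition of $\Psi$. Therefore $\Psi(a,b)=\sum_i\psi(a_i^\downarrow,b_i^\uparrow)$.
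\end{proof}

\section{Proofs in Section~\ref{sec:low}}\label{app:low}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
We have $\|H_{kk}\|^2\le1+2\rho$. By Lemma~\ref{lem:bound}, it suffices to maximize $F_1(\rho Q)$ over $Q\in\cS$ with $\|Q_k\|\le2$. Recall that $|\log(1+x)-x+x^2/2|\le x^3/3$ for $x\ge0$, and that $|\tau(X)|\le r_k\|X\|$ for operators on $\E^{r_k}$. Together with \eqref{eq:direct}, these give
\[
R_k(\rho Q)=\rho\tau(Q_k)+\rho^2\Big(\tau(M_kQ_k)-\tfrac12\tau(Q_k^2)-\tau(Q_kH_{kl}Q_lH_{kl}^*)\Big)+O(\rho^3).
\]
The error is uniform over pairs of bounded operator norm and all block lengths. Thus $F_1(\rho Q)=\rho^2\Phi(Q)/2+O(\rho^3)$, both on the restricted class and at $Q^\circ$. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Write a proper pair as
\[
Q_1=\begin{bmatrix}A&C\\C^*&D\end{bmatrix},\qquad Q_2=B .
\]
All blocks commute with multiplication by $\ii$, so
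\[
H_{12}^*Q_1H_{12}=\tfrac12(A+C+C^*+D),\qquad H_{21}Q_1H_{21}^*=\tfrac12(A-C-C^*+D).
\]
The two interference traces in \eqref{eq:Phi} therefore sum to $\tau((A+D)B)$, and
\[
\Phi(Q)=1-\tau\big((A+B-I)^2\big)-2\tau(CC^*)-\tau(D^2)-2\tau(DB)\le1 .
\]

Next, let $\xi_1,\xi_2,\xi_3$ be independent real standard Gaussians. Let $Q^\circ\in\cG_1$ be the covariances of
\[
X_1=\frac{\xi_1}{\sqrt{12}}\begin{bmatrix}3\\-1\end{bmatrix}+\frac{\ii\,\xi_2}{\sqrt{12}}\begin{bmatrix}3\\1\end{bmatrix},\qquad X_2=\sqrt{\tfrac23}\,\xi_3 .
\]
Here $\tau=\tr/2$, and
\[
\tau(M_1Q_1^\circ)=\tfrac34,\qquad\tau\big((Q_1^\circ)^2\big)=\tfrac{25}{36},\qquad\tau(Q_2^\circ)=\tfrac13,\qquad\tau\big((Q_2^\circ)^2\big)=\tfrac29 .
\]
Moreover, $\re(H_{12}^*X_1)=\xi_1/\sqrt6$ and $\re(H_{21}X_1)=-\xi_2/\sqrt6$. Each interference trace thus equals $\frac12\cdot\frac23\cdot\frac16=\frac1{18}$. Hence
\[
\Phi(Q^\circ)=\frac32-\frac{25}{36}+\frac23-\frac29-\frac4{18}=\frac{37}{36}.\qedhere
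\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Under \eqref{eq:family}, the terms linear in $K$ cancel between the two interference traces. Their sum is $\frac32\tau(Q_1Q_2)+\frac32\tau(Q_1KQ_2K^*)$. Since $\tau(I)=4$ on $\E^4$,
\[
\Phi_0(Q)=4-\tau\big((Q_1+Q_2-I)^2\big)-\tau(Q_1Q_2)-3\tau(Q_1KQ_2K^*).
\]
All three subtracted terms are nonnegative. The first two vanish exactly when $Q_1+Q_2=I$ and $Q_1Q_2=0$, that is, when $Q=(I-P,P)$ for an orthogonal projection $P$. The third then vanishes exactly when $(I-P)KP=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
\emph{Evaluate the perturbation.} Consider any block length $n'$, and identify $\E^4$ with $\R^4\otimes\E$. The columns $g_1,\dots,g_4$ of $G$ are eigenvectors of $K$ with distinct real eigenvalues. The $K$-invariant real subspaces are therefore exactly the sums $\bigoplus_jg_j\otimes\E_j$, where the $\E_j$ are arbitrary real subspaces of $\E$.

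Let the columns of $V_j$ be a real orthonormal basis of $\E_j$, and let $P_j=V_jV_j^*$. Put
\[
V=[V_1,\dots,V_4],\qquad Z=[g_1\otimes V_1,\dots,g_4\otimes V_4],\qquad T=VV^*=\sum_{j=1}^4P_j .
\]
Since $G^2=I+J$ and $G(J/5)G=J$, we have $Z^*Z=I+V^*V$ and $Z^*(J/5)Z=V^*V$. The projection onto the invariant subspace is $P=Z(Z^*Z)^{-1}Z^*$. Consequently,
\[
\tr\big((J/5)P\big)=\tr\big(V^*V(I+V^*V)^{-1}\big)=\tr\big(T(I+T)^{-1}\big),\qquad \tr P=\sum_j\dim\E_j=\tr T .
\]
It follows that $\tau(LP)=\tau(h(T))\le h(\alpha)$, with equality if and only if $T=\alpha I$.

\emph{Exclude short blocks.} If $T=\alpha I$, then $2n'\alpha=4n'-2n'/n$ equals the integer $\sum_j\dim\E_j$. As $n$ is odd, it must divide $n'$. This is impossible for $n'<n$, and Proposition~\ref{prop:max} gives the first assertion.

\emph{Construct a block of length $n$.} We recall a solution of $\sum_jP_j=\alpha I$; compare \cite{krs}. For $0<x<1$, the matrix $\diag(1+x,1-x)$ is the sum of the projections onto the two unit vectors $(\sqrt{(1+x)/2},\pm\sqrt{(1-x)/2})$. Hence a real diagonal matrix is a sum of two real orthogonal projections whenever its nonzero entries lie in $(0,2)$ and are symmetric about $1$. Both
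\[
D=\tfrac1n\diag(0,2,\dots,2n-2)\qquad\text{and}\qquad\alpha I-D=\tfrac1n\diag(2n-1,2n-3,\dots,1)
\]
have this property. We obtain four real $n\times n$ projections with sum $\alpha I$. Let $\E_j$ be their ranges in $\C^n$. These are complex subspaces, so the associated projection $P$ is complex-linear. The pair $Q^\circ=(I-P,P)\in\cP_n$ has the required properties.
\end{proof}

\section{Proofs in Section 3}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
(i) By Lemma~\ref{lem:reg}(i), it suffices to show that $F(Q)\le\sup_{\cP_1}F$ for every $Q\in\cG_\infty$. After unitary changes of the four antenna bases, all entries of $H_{kk}$ vanish except possibly the $(1,1)$ entry, which is $\sqrt{g_k}\ge0$. Let $A_k$ be the first diagonal block of $Q_k$, and put
\[
S_k=\mathrm{Sch}(I+H_{kl}Q_lH_{kl}^*),\qquad B_k=S_k^{-1}-(S_k+g_kA_k)^{-1}\succeq0 .
\]
The Schur determinant formula gives $R_k(Q)=\tau\log(I+\Gamma_k)$, where $\Gamma_k=g_kS_k^{-1/2}A_kS_k^{-1/2}$.

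\emph{Bound the direct links.} For $x\ge0$, define
\[
\vartheta(x)=\inf_{\gamma>0}\big(\log(1+\gamma)+x/\gamma\big).
\]
Then $\vartheta(0)=0$. For $x>0$, the infimum is attained at the unique $\gamma$ with $x=\gamma^2/(1+\gamma)$, and $x\vartheta'(x)=\gamma/(1+\gamma)$. Thus $\vartheta$ is continuous and increasing, and $s\mapsto\vartheta(e^s)$ is convex. Choosing $\gamma=a/s$ in the infimum gives
\begin{equation}\label{eq:theta}
\vartheta(ab)-bs\le\log(1+a/s)\qquad(a,b\ge0,\ s>0),
\end{equation}
the case $a=0$ being immediate.

We have $B_k=S_k^{-1/2}\Gamma_k(I+\Gamma_k)^{-1}S_k^{-1/2}$. So $g_kA_kB_k$ is similar to $\Gamma_k^2(I+\Gamma_k)^{-1}$. If $\mu_{ki}$ are its eigenvalues, then
\[
mR_k(Q)=\sum_{i=1}^m\vartheta(\mu_{ki})-\tr(B_kS_k).
\]
List the eigenvalues $a_{1i},b_{1i}$ of $A_1,B_1$ in decreasing order. List the eigenvalues $a_{2i},b_{2i}$ of $A_2,B_2$ in increasing order. By Horn's product inequality \cite[Chapters II--III]{bhatia}, the spectrum of a product of two positive semidefinite matrices is log-majorized by the products of their similarly ordered eigenvalues. Since $\vartheta(e^s)$ is convex and increasing,
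\[
mR_k(Q)\le\sum_{i=1}^m\vartheta(g_ka_{ki}b_{ki})-\tr(B_kS_k).
\]

\emph{Bound the cross links.} Let $\psi_k$ be the function \eqref{eq:psi} for $H=H_{kl}$ and $\lambda=\lambda_l$. The lists $(a_{li})_i$ and $(b_{ki})_i$ are oppositely ordered. Applying Proposition~\ref{prop:cross} to $Q_l$ and $w_kB_k$ gives
\begin{equation}\label{eq:avg}
F(Q)\le\frac1m\sum_{i=1}^m\sum_{k=1}^2\Big(w_k\vartheta(g_ka_{ki}b_{ki})-\psi_k(a_{li},w_kb_{ki})\Big).
\end{equation}

\emph{Construct proper inputs.} Fix $i$. For each $k$, let $x^{(l)}\in\C^{t_l}$ be a minimizing beam in $\psi_k(a_{li},w_kb_{ki})$. Set $Q'_l=x^{(l)}x^{(l)*}$, so that $Q'\in\cP_1$. Let $s_k$ be the scalar Schur complement of the complex matrix $I+H_{kl}Q'_lH_{kl}^*$. Minimizing over the filter $y$ in \eqref{eq:psi} gives
\[
\psi_k(a_{li},w_kb_{ki})=\lambda_l\tau(Q'_l)+w_kb_{ki}s_k .
\]
Also, $R_k(Q')=\log(1+g_ka_{ki}/s_k)$. By \eqref{eq:theta}, the inner sum in \eqref{eq:avg} is at most $F(Q')$. This holds for every $i$, which proves (i).

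(ii) We may assume $k=1$. Proposition~\ref{prop:example} and Lemma~\ref{lem:low} give a channel and a pair in $\cG_1$ that satisfy \eqref{eq:strict} with $\cS=\cP_\infty$. To reach the prescribed antenna numbers, pad the channel matrices and the covariances with zeros. This does not change $\sup_{\cP_\infty}F_1$, because restricting a proper input to the active antennas preserves its rates and does not increase its power.

Both cross matrices have norm one. By Lemma~\ref{lem:reg}(iii), inequality \eqref{eq:strict} holds on a nonempty open set of nearby channels whose cross matrices have norm less than one. Lemma~\ref{lem:reg}(ii) applies to each of them.

The final equivalence follows from (i), (ii), and $\cT(\cP_1;p)\subseteq\cH(\cP_\infty;p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Use \eqref{eq:family} and \eqref{eq:choice}, and take $Q^\circ$ from Proposition~\ref{prop:select}. Let $\mathcal B$ be the set of pairs in $\cG_{n-1}$ with $\|Q_k\|\le2$. It is a finite union of compact sets. We claim that, for all sufficiently small $\delta>0$,
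\[
\max_{\mathcal B}\Phi_\delta<4+2\delta h(\alpha)=\Phi_\delta(Q^\circ).
\]
Otherwise, there are $\delta_j\downarrow0$ and $Q^j\in\mathcal B$ with
\[
\Phi_0(Q^j)+2\delta_j\tau(LQ^j_2)\ge4+2\delta_jh(\alpha).
\]
Since $\Phi_0\le4$, this implies $\tau(LQ^j_2)\ge h(\alpha)$ and $\Phi_0(Q^j)\to4$. A subsequential limit then contradicts Proposition~\ref{prop:select}.

Fix such a $\delta$ with $\|M_2\|\le2$. By Lemma~\ref{lem:low}, the pair $\rho Q^\circ\in\cP_n$ satisfies \eqref{eq:strict} with $\cS=\cG_{n-1}$ for small $\rho$. The channel matrices are real, and both cross matrices have norm less than one. Parts (ii) and (iii) of Lemma~\ref{lem:reg} complete the proof.
\end{proof}

\end{document}
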